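# Random Deep Networks Can Be Learned at Every Input: Polynomial Regret for Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep network with random weights can be predicted on typical inputs from a modest number of samples. An agent that acts needs more, because it seeks out inputs that are exponentially rare. In the worst case, finding them takes exponentially many trials. We show that this obstacle disappears under a Gaussian prior on the weights, at every depth. Consider a ReLU network with a fixed number $K$ of hidden layers, whose input dimension $d$ and width $N$ each exceed a polylogarithm of the other. We give a polynomial-time procedure that turns approximate values at polynomially many inputs into a model that is accurate on the *whole* unit ball. It follows that the network can be optimized from bandit feedback with regret polynomial in $d$ and $N$, and that a posterior sample is uniformly accurate after polynomially many iid examples. The polynomials have degree $O(K^4)$. For uniform accuracy from iid examples, we show that degree $\Omega(K^2)$ is necessary.

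## 1 Introduction

Models are fitted on typical inputs and then used to choose atypical ones. A bandit agent looks for the action of highest reward, and a planner exploits whatever errors its reward model makes. In high dimension, a small test error says almost nothing about such inputs. When does learning to predict a deep network also teach an agent how to act on it?

Jeon, Zhu and Van Roy (2022) argued that pessimistic bounds for deep learning are an artifact of worst-case analysis. They placed a prior on the weights and showed, through rate-distortion theory, that the sample complexity of prediction is nearly linear in the parameter count. They anticipated that the approach would extend to bandits and reinforcement learning. Their notion of error, however, is an average over the input distribution.

In the worst case, the step from average to uniform accuracy is exponentially expensive. A single ReLU unit can hide all reward in a small spherical cap, which forces exponential sample complexity on every bandit algorithm (Dong et al., 2021). Berner et al. (2023) prove exponential lower bounds for learning ReLU networks in the uniform norm.

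Positive results avoid deep networks of finite width. Kernel analyses (Zhou et al., 2020) assume a reward function of bounded kernel norm and lead to regret of order $T^{1-1/(2d)}$ (Kassraie and Krause, 2022). Polynomial guarantees are known for one hidden layer (Huang et al., 2021; Xu et al., 2024). Daniely et al. (2023) learn random networks of constant depth, but only on average over inputs, and with an exponent that grows as the tolerance shrinks.

The work closest to ours concerns recovering weights from function values. Phuong and Lampert (2020) and Grigsby et al. (2023) give conditions under which the exact function determines the weights. Polynomial-time query algorithms have been proved for one hidden layer (Chen et al., 2021) and, in general position, for two (Daniely and Granot, 2023). Rolnick and Kording (2020), Carlini et al. (2020) and Canales-Martínez et al. (2024) extract deeper networks from precise adaptive queries. They assume, or verify experimentally, that the critical points they need can be found. We know of no earlier polynomial guarantee at arbitrary fixed depth, either for uniform learning or for bandit regret.

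We establish such guarantees for Gaussian networks with $K$ hidden layers. Let $\delta$ be a failure probability and $\Gamma=(e^KdN/\delta)^{O(K^4)}$.

- **From values accurate to $\eta$ at $\Gamma$ inputs chosen in advance, we reconstruct the network to within $\Gamma\eta$ on the entire unit ball**, in time polynomial in $\Gamma$ and $1/\eta$ (Theorem 8).
- **A bandit agent attains regret $O(\Gamma T^{2/3})$ with probability $1-\delta$** (Theorem 10).
- **After $T$ iid examples, a posterior sample has uniform error $\tilde O(\Gamma/\sqrt T)$** (Theorem 11).
- **Uniform accuracy from iid examples requires $N^{\Omega(K^2)}$ of them** (Theorem 12). The linear dependence on depth that holds for prediction therefore does not carry over.

Two ideas come from the extraction literature. Weights can be read from the way one unit's zero set bends where it crosses another's (Rolnick and Kording, 2020; Carlini et al., 2020). Units of the next layer can be told from deeper ones because their weight ratios recur (Carlini et al., 2020). Our contribution is a way to prove that every required crossing is found and can be read under noise. We place a known random layer of logarithmic input dimension in front of the network. We then show that *any four* units vanish together on a set of inverse-polynomial size. Five units almost never do, so once three of the four are known, whatever remains is due to a single unit.

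## 2 Prediction, Action, and Error

### 2.1 Environment

Let $A^{(1)}\in\mathbb R^{N\times d}$, $A^{(2)},\dots,A^{(K)}\in\mathbb R^{N\times N}$ and $A^{(K+1)}\in\mathbb R^{1\times N}$ have independent standard Gaussian entries. Set
$$U_0=x,\qquad U_k=\sqrt{2/N}\,\mathrm{ReLU}(A^{(k)}U_{k-1}),\qquad f(x)=A^{(K+1)}U_K.$$
Up to an overall scale factor, this is the Gaussian case of the independent prior of Jeon et al. (2022). We write $\|f\|_\infty=\sup_{\|x\|\le1}|f(x)|$.

### 2.2 Error and Regret

An input $X_t$ produces the output $Y_{t+1}=f(X_t)+W_{t+1}$, with independent noise $W_{t+1}\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$.

In the *supervised* setting, inputs are iid and uniform on the unit sphere. Let $P^*_T$ be the law of $Y_{T+1}$ given $f$ and $X_T$, and let $\hat P_T$ be its posterior predictive law. The prediction error is $\mathcal L_T=\mathbb E[\mathbf d_{\rm KL}(P_T^*\|\hat P_T)]$.

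In the *bandit* setting, the agent selects each $X_t$ from the unit ball and incurs
$$\mathrm{Reg}(T)=\sum_{t=0}^{T-1}\Big(\max_{\|x\|\le1}f(x)-f(X_t)\Big).$$
Without the prior, this problem is intractable, as the following adaptation of the example of Dong et al. (2021) shows.

**Example 1 (a needle).** By Dvoretzky's theorem for $\ell_1$, a hidden layer of width $O(d)$ computes a function $\nu$ with $0.9\|x\|\le\nu(x)\le1.1\|x\|$. Two hidden layers then compute $\mathrm{ReLU}(u^\top x-\nu(x)/2)$ for any unit vector $u$. The maximum is at least $0.45$. For uniformly random $u$, any fixed action has nonzero mean reward with probability at most $e^{-d/10}$. Regret therefore grows linearly for exponentially many steps.

### 2.3 Conventions

The letters $c$ and $C$ denote positive universal constants. Fix $\delta\in(0,1/2)$ and let $L=K+\ln(dN/\delta)$. Throughout, we assume that
$$\min(d,N)\ge L^{C}\tag{1}$$
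for a sufficiently large $C$. The symbol $\Gamma$ denotes $\exp(CK^4L)$, where $C$ may change between statements.

The proofs use three scales:
$$\Lambda=e^{C_0L},\qquad q=\lceil C_1K^3L\rceil,\qquad M=e^q.$$
We choose the universal constant $C_0$ large, and then $C_1$ much larger. In particular, each fixed power of $\Lambda^K$ that appears below is less than $M$. By (1), $\min(d,N)\ge q^{10}$.

## 3 Junctions in Deep Neural Network Environments

### 3.1 A Known First Layer

The agent draws a standard Gaussian matrix $A^{(0)}\in\mathbb R^{d\times q}$ and a uniformly random orthogonal matrix $R$. It evaluates $f$ only at inputs of the form
$$x(z)=R\sqrt{2/d}\,\mathrm{ReLU}(A^{(0)}z),\qquad z\in\mathbb R^q.$$
The matrix $A^{(1)}R$ is standard Gaussian and independent of $A^{(0)}$. In Sections 3 and 4 we call it $A^{(1)}$. Thus $z\mapsto f(x(z))$ is a Gaussian network with a small input dimension and a known first layer.

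With $N_0=d$ and $N_1=\dots=N_K=N$, define
$$h_{-1}(z)=z,\qquad h_k=\sqrt{2/N_k}\,\mathrm{ReLU}(A^{(k)}h_{k-1}),\qquad 0\le k\le K.$$
A *unit* $j$ of layer $k\in\{0,\dots,K\}$ corresponds to a row $w_j$ of $A^{(k)}$ and has preactivation $g_j=w_j^\top h_{k-1}$. Units of layers $1,\dots,K$ are *hidden*, and their preactivations are also functions of $x\in\mathbb R^d$. We write $g_{\rm out}(z)=f(x(z))$. There are fewer than $\Lambda$ units.

Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ be the arc-cosine kernel (Cho and Saul, 2009), and let $\kappa_k$ be its $k$-fold composition. The next two lemmas are standard in substance (Daniely et al., 2016; Hand and Voroninski, 2018). Appendix A gives proofs.

**Lemma 1 (angle map).** *The function $\kappa_k$ is nondecreasing and $1$-Lipschitz on $[-1,1]$, where it is a power series with nonnegative coefficients. Moreover,*
$$\kappa_k\ge\cos\frac{3\pi}{k+3},\qquad \kappa_k'(0)\ge\frac1{(k+1)^3},\qquad 1-\kappa_k(u)\ge\frac{1-u}{(k+1)^3}\quad(0\le u\le1).$$

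**Lemma 2 (regularity).** *With probability at least $1-\delta/3$, the following hold.*

- **(R1)** *All $h_k$, $g_j$ and $g_{\rm out}$ are $\Lambda$-Lipschitz in $z$, and in $x$ where applicable. For $k\le l$ and diagonal matrices $D_i$ with entries in $[0,\sqrt{2/N_i}]$, we have $\|A^{(l)}D_{l-1}\cdots D_kA^{(k)}\|\le\Lambda$.*
- **(R2)** *For all $k$ and all unit vectors $z,z'$, we have $|h_k(z)^\top h_k(z')-\kappa_{k+1}(z^\top z')|\le q^{-3}$.*
- **(R3)** *Every weight and every value $g_j(e_1)$ has magnitude at least $1/\Lambda$.*

We will expose the layers in order and bound the probability that a bad event occurs together with the good events already established. When exposing a layer, we may therefore assume those parts of the good events that concern only lower layers.

### 3.2 Any Four Units Meet

Let $\mathbb B$ be the unit ball of $\mathbb R^q$. The following lemma is the heart of the argument. The idea is to find, for each unit, an input direction that moves that unit and hardly affects the other three.

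**Lemma 3 (junction volume).** *Outside a further event of probability $\delta/3$, for every set $J$ of four units and every $\tau\in(0,1)$,*
$$\mathrm{vol}\{z\in\mathbb B:\ |g_j(z)|\le\tau\text{ for all }j\in J\}\ \ge\ \tau^4M^{-2}\,\mathrm{vol}(\mathbb B).$$

**Proof.** *The linear part of a unit.* Fix a layer $k$ and write $h=h_{k-1}$. For an auxiliary vector $\zeta\sim\mathcal N(0,I_q)$, define
$$G=\mathbb E_\zeta[h(\zeta)\zeta^\top],\qquad \lambda=\mathbb E_\zeta\big[\zeta_1\|\zeta\|\,\kappa_k(\zeta_1/\|\zeta\|)\big].$$
In the power series of $\kappa_k$, even terms contribute zero to $\lambda$ and odd terms contribute nonnegatively. Hence $\lambda\ge\kappa_k'(0)\ge(K+1)^{-3}$, and $\lambda q\ge C_1L/8$.

By (R2), homogeneity and rotational symmetry,
$$\|G^\top h(z)-\lambda z\|\le q^{-2}\|z\|.$$
Since $G^\top G=\mathbb E_\zeta[G^\top h(\zeta)\zeta^\top]$, this gives $\|G^\top G-\lambda I\|\le1/q$. The matrix $O=G(G^\top G)^{-1/2}$ has orthonormal columns. Because $\lambda q$ is large,
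$$\|O^\top h(z)-\sqrt\lambda\,z\|\le0.01\sqrt\lambda\,\|z\|\qquad\text{for all }z.\tag{2}$$
If $G^\top G$ is singular, which (R2) excludes, let $O$ be any fixed matrix with orthonormal columns.

For a unit $j$ of layer $k$, set $\lambda_j=\lambda$, $u_j=O^\top w_j$ and $w_j^\perp=w_j-Ou_j$. Then
$$g_j(z)=u_j^\top O^\top h(z)+(w_j^\perp)^\top h(z).\tag{3}$$
The matrix $O$ depends only on lower layers. So the vectors $u_j$ are iid $\mathcal N(0,I_q)$, and those above layer $k$ are independent of layers $0,\dots,k$. Consequently, given the layers below $k$ and all of $(u_i)_{i\in J}$, the vector $w_j^\perp$ has law $\mathcal N(0,I-OO^\top)$.

*A common zero.* Let $Q\in\mathbb R^{q\times4}$ have columns $u_j/\sqrt q$ for $j\in J$, and fix $z_0\in\mathbb B$. Except with probability $Ce^{-cq}$,
$$\|Q^\top Q-I\|\le0.01,\qquad |u_j^\top z_0|\le0.1\sqrt q\quad(j\in J).$$
The points $z=z_0+Qs$ with $s\in[-1,1]^4$ then have norm at most $4$. At each of them, the last term of (3) is conditionally a centered Gaussian with standard deviation at most $5$. Take a union bound over a grid of $C\Lambda^8$ values of $s$, and interpolate using (R1). Except with probability $C\Lambda^8e^{-c\lambda_jq}$, that term has magnitude at most $0.2\sqrt{\lambda_jq}$ on the whole cube.

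Combining these bounds with (2) and (3), we find that except with probability $\Lambda^{-6}$,
$$\left|\frac{g_j(z_0+Qs)}{\sqrt{\lambda_jq}}-s_j\right|\le\frac12\qquad\text{for all }j\in J,\ s\in[-1,1]^4.$$
Apply Brouwer's theorem to the map $s\mapsto\big(s_j-g_j(z_0+Qs)/\sqrt{\lambda_jq}\big)_{j\in J}$. It gives a point $s^*\in[-1/2,1/2]^4$ at which all four preactivations vanish.

*Volume.* By Fubini's theorem and Markov's inequality, except with probability $2\Lambda^{-6}$, such a zero exists for at least half of all $z_0\in\mathbb B$. A union bound covers every $J$.

Let $E=\{z\in4\mathbb B:|g_j(z)|\le\tau\text{ for all }j\in J\}$. By (R1), $z_0+Qs\in E$ whenever $\|s-s^*\|_\infty\le\tau/(4\Lambda)$. Since $Q$ does not depend on $z_0$,
$$16\,\mathrm{vol}(E)\ \ge\int_{[-1,1]^4}\mathrm{vol}\{z_0\in\mathbb B:z_0+Qs\in E\}\,ds\ \ge\ \frac{\mathrm{vol}(\mathbb B)}2\Big(\frac{\tau}{2\Lambda}\Big)^4.$$
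By homogeneity, the set in the statement contains $E/4$. Finally, $4^{-q}/(512\Lambda^4)\ge M^{-2}$. ∎

### 3.3 General Position

We fix the following parameters, with no attempt to economize:
$$\tau=M^{-130},\qquad\rho=M^{-107},\qquad m=\lceil M^{523}\rceil.$$
The agent draws $m$ independent uniform *centers* from $\mathbb B$. Identify $\mathbb R^4$ with the span of $e_1,\dots,e_4$. The *patch* at a center $z$ is $\{z+s:s\in[-\rho,\rho]^4\}$. Its *grid* consists of the points with $s\in M^{-140}\mathbb Z^4$.

A unit $j$ is *live* at $z$ if $|g_j(z)|\le M\rho$. By (R1), every other unit has constant sign on the patch.

Let $j$ be a unit of layer $k$, and let $n$ be a higher unit or the output. Define $\omega_{nj}(z)$ to be $(2N_k)^{-1/2}$ times the derivative of $g_n$ with respect to the $j$th coordinate of $h_k$, evaluated at $h_k(z)$. When $n$ is in layer $k+1$, this is the constant $A^{(k+1)}_{nj}/\sqrt{2N_k}$.

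**Lemma 4 (general position).** *Outside a further event of probability $\delta/3$, the following hold.*

- **(G1)** *At most four units are live at any center.*
- **(G2)** *Every set $J$ of four units has a* junction. *This is a center $z$ at which $|g_j(z)|\le\tau$ and $|\omega_{{\rm out},j}(z)|\ge M^{-5}$ for all $j\in J$, and $|\det(\partial_ag_j(z))_{j\in J,\,a\le4}|\ge M^{-20}$.*
- **(G3)** *Let $z,z'$ be distinct centers, let $j,j'$ be distinct units of a layer $k$, and let $n,n'$ be units above layer $k$. Unless $n$ and $n'$ are the same unit of layer $k+1$,*
$$|\omega_{nj}(z)\,\omega_{n'j'}(z')-\omega_{nj'}(z)\,\omega_{n'j}(z')|\ge M^{-5000}.$$

**Proof.** Each exception below has total probability $O(1/M)$.

*Covariances.* Let $r=e^{-1100}$. A center is within distance $r$ of $\mathbb R^4$ with probability at most $q^2r^{q-4}$. Two centers make an angle less than $r$ with probability at most $r^{q-1}$. We may assume that neither ever happens.

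Consider a nonzero input to layer $k$ and a subspace of dimension at most five, both determined by lower layers. Let $D$ be the diagonal $0$–$1$ matrix that indicates the active units. By symmetry, $(2/N_k)A^{(k)\top}DA^{(k)}$ has conditional mean $I$. By Bernstein's inequality, except with probability $Ce^{-cN_k}$, the map $\sqrt{2/N_k}\,DA^{(k)}$ shrinks no vector of the subspace by more than half.

Since $N_k\ge q^{10}$, we can apply this at every center and every layer. We apply it to the successive images of $\mathrm{span}(z,e_1,\dots,e_4)$ and of each coordinate plane of each layer. Note that $h_k(z)$ is the image of $z$ under the Jacobian of $h_k$. It follows that, given the layers below $n$, each of
$$\big(g_n(z),\partial_1g_n(z),\dots,\partial_4g_n(z)\big)\qquad\text{and}\qquad\big(\omega_{nj}(z),\omega_{nj'}(z)\big)$$
is a linear function of the row $w_n$, with covariance at least $\Lambda^{-2}I$.

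*Proof of (G1).* Exposing rows in order, we see that five given units are live at a given center with probability at most $(\Lambda M\rho)^5$. The union bound gives $m\Lambda^{10}(M\rho)^5\le1/M$.

*Proof of (G2).* By Lemma 3, the probability that no center satisfies $|g_j|\le\tau$ for all $j\in J$ is at most $e^{-M}$.

Now fix a center and a set $J$, and expose the rows in order. Call the pair bad if all four inequalities $|g_j(z)|\le\tau$ hold and one of two things occurs. The first is that some gradient $(\partial_ag_j(z))_{a\le4}$ lies within $M^{-5}$ of the span of the preceding ones. The second is that some $|\omega_{{\rm out},j}(z)|<M^{-5}$.

A pair is bad with probability at most $8\Lambda^5\tau^4M^{-5}$. There are at most $m\Lambda^4$ pairs and $m\tau^4\le2M^3$, so we may assume that none is bad. The absolute determinant is the product of the four successive distances, which proves (G2).

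*Proof of (G3).* Let $\gamma=M^{-1050}$. The expression in (G3) is the absolute determinant of two planar vectors.

Suppose first that $n\ne n'$, with $n'$ not below $n$. Except with probability $2\Lambda\gamma$, the first vector has length at least $\gamma$, and the component of the second perpendicular to it has length at least $\gamma$. The absolute determinant is then at least $\gamma^2$.

Suppose next that $n=n'$ lies in a layer $l\ge k+2$. By (R2) and Lemma 1, the angle between $h_{l-2}(z)$ and $h_{l-2}(z')$ is at least $1/q$. So, except with probability $2e^{-N/(2\pi q)}$, layer $l-1$ contains a unit $p$ that is active at $z$ but not $z'$, and a unit $p'$ that is active at $z'$ but not $z$.

Write $a=A^{(l)}_{np}$ and $a'=A^{(l)}_{np'}$. The determinant has the form $\Delta aa'+c_1a+c_2a'+c_3$, with coefficients that do not depend on $(a,a')$. The first case, applied to $p$ and $p'$, gives $|\Delta|\ge2\gamma^2/N$. Expose $a'$ and then $a$. Except with probability $2\gamma$, the absolute determinant is at least $|\Delta|\gamma^2\ge M^{-5000}$.

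A union bound over at most $m^2\Lambda^4$ choices completes the proof. ∎

## 4 Reconstruction of Multilayer Environments

This section is deterministic. We assume the conclusions of Lemmas 2 and 4.

### 4.1 The Network on a Patch

On a patch, write $\mathrm{ReLU}(g_j)=(g_j+|g_j|)/2$ for live units. For other units, $\mathrm{ReLU}(g_j)$ is identically $0$ or identically $g_j$. Unrolling the network gives, for each unit $n$ and for the output,
$$g_n=a_n(s)+\sum_{j\text{ live and below }n}b_{nj}|g_j|.\tag{4}$$
Here $a_n$ is affine, and all coefficients have magnitude at most $\Lambda$ by (R1). If no live unit lies in a layer strictly between $j$ and $n$, then $b_{nj}=\omega_{nj}(z)$.

At a junction of $J$, the live units are exactly those of $J$. The *coefficients* of a function on that patch refer to the nine functions $1,s_1,\dots,s_4$ and $(|g_j|)_{j\in J}$.

**Lemma 5 (reading a junction).** *On the patch at a junction of $J$, these nine functions are linearly independent, and the following hold.*

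1. *A linear combination of them that is bounded by $\eta$ on the grid has coefficients bounded by $M^{131}\eta$.*
2. *Suppose that $n\in J$ lies above the other three units. Let $b=b_{{\rm out},n}$, and let $\mathcal W$ be the span of the eight functions other than $|g_n|$. Let $F=\phi+\varsigma|\psi|$ be $M^2$-Lipschitz, with $\phi,\psi\in\mathcal W$ and $\varsigma=\pm1$. If $|F-g_{\rm out}|\le\eta\le M^{-137}$ on the grid, then one of the two functions $\pm\psi-|b|g_n$ has coefficients bounded by $M^{131}\eta$.*

**Proof.** The equations (4) for $j\in J$ are triangular. The linear part of $(a_j)_{j\in J}$ therefore has the determinant that appears in (G2). We can solve for $s$ in terms of $(g_j)_{j\in J}$, and the solution is $M^{21}$-Lipschitz. Since $|g_j|\le\tau$ at the center, the variables $y_j=g_j/\tau\in[-1,1]$ are coordinates on a subset of the inner half of the patch. By (R1), the grid points in this cube form an $M^{-8}$-net of it. The same holds for each slab $\{\pm y_j\ge1/2\}$.

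By (4), our nine functions have the same span as $1$, $(y_j)$ and $(|y_j|)$, which are linearly independent. Norms on this fixed space are equivalent, and its basis functions are Lipschitz. A function bounded by $\eta$ on the net therefore has coefficients at most $C\eta$ in the $y$ basis. Substituting (4) multiplies this bound by at most $C\Lambda/\tau$. This proves the first claim.

For the second claim, let $y_4$ be the coordinate of $n$. Then $\mathcal W$ is spanned by $1,y_1,\dots,y_4,|y_1|,|y_2|,|y_3|$. We can write
$$g_{\rm out}=\phi_0+b\tau|y_4|,\qquad\psi=\mu y_4+\chi(y_1,y_2,y_3),$$
with $\phi_0\in\mathcal W$. Replacing $\psi$ by $-\psi$ if necessary, assume that $\mu\ge0$.

By the Lipschitz bounds, $|F-g_{\rm out}|\le2M^{-137}$ on the whole cube. Second differences at $y_4=-\frac12,0,\frac12$ give
$$\big|2\varsigma\max(\mu/2-|\chi|,0)-b\tau\big|\le8M^{-137}<|b|\tau.$$
Hence $\varsigma=\mathrm{sign}(b)$, and $\mu/2>|\chi|$ everywhere. So $\psi$ has the sign of $y_4$ on the two slabs $\{\pm y_4\ge1/2\}$, and there
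$$F-g_{\rm out}=(\phi-\phi_0)\pm\varsigma(\psi-|b|g_n).$$
Both right-hand sides belong to $\mathcal W$, whose basis is linearly independent on either slab. As above, both have coefficients at most $C\eta$ in the $y$ basis. Subtract one from the other and change basis. ∎

### 4.2 Features

Scaling a unit, or changing its sign, should not matter to the reconstruction. We therefore fix $x^*=x(e_1)$ and normalize each hidden unit by
$$\bar g_j=g_j/g_j(x^*),\qquad\nu_j=|g_j(x^*)|,\qquad\varphi_j=|\bar g_j|.$$
For a unit of layer $0$, set $\bar g_j=g_j$, $\nu_j=1$ and $\varphi_j(x)=\sqrt{2d}\,(R^\top x)_j$. These are known to the agent, and $\varphi_j(x(z))=g_j(z)+|g_j(z)|$.

Every *feature* $\varphi_j$ is defined on all of $\mathbb R^d$ and has $\|\varphi_j\|_\infty\le\Lambda^2$. Expanding $\mathrm{ReLU}(g)=(g+|g|)/2$ at every hidden unit gives, for each hidden unit $n$ and for the output,
$$g_n(x)=\sum_{j\text{ below }n}v_{nj}\varphi_j(x)\qquad\text{for all }x\in\mathbb R^d.\tag{5}$$
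Here $|v_{nj}|\le\Lambda^2$. When $j$ is in the layer just below $n$, we have $v_{nj}=\omega_{nj}\nu_j$ and $|v_{nj}|\ge\Lambda^{-3}$. The next lemma is what carries local information to every input.

**Lemma 6 (junctions determine coefficients).** *Let $F=\sum_jv_j\varphi_j$, where the sum is over layers $0,\dots,k$. Suppose that each unit of these layers is live at some junction on whose grid $|F|\le\eta$. Then $\max_j|v_j|\le M^{132}\eta$.*

**Proof.** Consider such a junction for unit $i$. The coefficient of $|g_i|$ in $\varphi_i$ is $1/\nu_i$. By (4), its coefficient in another feature $\varphi_j$ is at most $\Lambda^2$ in magnitude, and is zero unless $j$ lies above $i$. Lemma 5 gives
$$|v_i|\le\Lambda M^{131}\eta+\Lambda^3\sum_{j\text{ above }i}|v_j|.$$
Induction downward from layer $k$ yields $|v_i|\le(2\Lambda^4)^{K+1}M^{131}\eta\le M^{132}\eta$. ∎

### 4.3 One Layer at a Time

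All estimates below are positively homogeneous functions of $x$. Since $\|x(z)\|\le2$ on every patch, an error of $\eta$ on the unit ball is an error of at most $2\eta$ on a patch.

**Lemma 7 (the next layer).** *There is a universal constant $C_2$ with the following property. Let $0\le k<K$ and $0<\eta\le M^{-C_2}$. Suppose that we know $g_{\rm out}$ to within $\eta$ on all grids, and that we have estimates with $\|\hat g_j-\bar g_j\|_\infty\le\eta$ for all units of layers $1,\dots,k$. Then we can compute estimates for all units of layer $k+1$, in some order, with error at most $M^{C_2}\eta$. This takes $(M/\eta)^C$ operations.*

**Proof.** Set $\hat\varphi_j=|\hat g_j|$ for hidden units, and use the exact functions in layer $0$. Choose two units of layer $k$ and call them $1$ and $2$. The procedure has four steps.

1. **Screen.** Keep each pair of a center $z$ and a unit $i\notin\{1,2\}$ of layers $0,\dots,k$ for which $|\hat g_1|,|\hat g_2|,|\hat g_i|\le\rho$ at $z$.
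2. **Fit locally.** On this patch, let $\xi=(\varphi_1,\varphi_2,\varphi_i,1,s_1,\dots,s_4)$, with estimate $\hat\xi$. A *candidate* consists of $\alpha,\beta\in\eta\mathbb Z^8\cap[-M,M]^8$ and $\varsigma=\pm1$ such that $\alpha^\top\hat\xi+\varsigma|\beta^\top\hat\xi|$ is within $M^2\eta$ of the given values on the grid. Enumerate the candidates. *Accept* the pair if all of them have $|\beta_1|\ge M^{-7}$ and their vectors $\beta/\beta_1$ agree entrywise to within $M^{160}\eta$. Record one such vector $\hat\beta$, and call $\hat\beta_2$ the *label*.
3. **Group.** Link accepted pairs whose labels differ by at most $M^{-5002}$. Discard connected components of size one.
4. **Fit globally.** For each remaining group, choose $v$, with entries in $[-M,M]$ indexed by layers $0,\dots,k$, to minimize the maximum of $|v^\top\hat\varphi-\hat\beta^\top\hat\xi|$ over the grids of the group. It suffices to solve this linear program to within $\eta$. Output $v^\top\hat\varphi/(v^\top\hat\varphi(x^*))$.

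The running time is clear. We prove correctness in four parts.

*Accepted pairs are accurate.* If a pair passes the screen, then $1,2,i$ are live. By (G1), at most one other unit $n$ is live. Equation (4) then gives
$$g_{\rm out}=\alpha^{*\top}\xi+\varsigma^*|\beta^{*\top}\xi|,\qquad\beta^{*\top}\xi=|b_{{\rm out},n}|\,g_n,$$
with all entries bounded by $M/2$. We take $\beta^*=0$ if there is no such $n$. Rounding these parameters produces a candidate.

We have $\beta_1^*=0$ unless $n$ exists and lies above layer $k$. Acceptance therefore implies that it does, and that
$$\|\hat\beta-\beta^*/\beta_1^*\|_\infty\le2M^{160}\eta,\qquad\frac{\beta_2^*}{\beta_1^*}=\frac{\nu_2\,\omega_{n2}(z)}{\nu_1\,\omega_{n1}(z)}.\tag{6}$$
We say that the pair *belongs to* $n$. By (G1), each center has at most one accepted pair.

*Junctions are accepted.* Let $n$ be in layer $k+1$, and let $z$ be a junction of $\{1,2,i,n\}$. The pair $(z,i)$ passes the screen because $\Lambda\tau+2\eta\le\rho$. Also, $|\beta_1^*|=|b_{{\rm out},n}v_{n1}|\ge M^{-6}$.

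For any candidate, $\alpha^\top\xi+\varsigma|\beta^\top\xi|$ is $M^2$-Lipschitz and is within $M^3\eta$ of $g_{\rm out}$ on the grid. Lemma 5, followed by a change to the basis $\xi$, shows that $\beta$ or $-\beta$ is within $M^{135}\eta$ of $\beta^*$. Both acceptance conditions follow.

*Groups are units.* The true label in (6) is the same for all pairs that belong to one unit of layer $k+1$. For any other two accepted pairs, (G3) shows that the true labels differ by at least $M^{-5000}\Lambda^{-4}\ge M^{-5001}$. Each unit of layer $k+1$ has an accepted junction for every $i$. So, for large $C_2$, the surviving groups correspond exactly to the $N$ units of layer $k+1$.

*The global fit is accurate.* In the group of $n$, the function $\beta^{*\top}\xi/\beta_1^*$ equals $g_n/v_{n1}$ on every patch. By (5), this is $v^{*\top}\varphi$ for a feasible vector $v^*$. By (6), the value of the linear program is at most $M^C\eta$. Hence $|(v-v^*)^\top\varphi|\le M^C\eta$ on all grids of the group.

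Lemma 6 now gives $\|v-v^*\|_\infty\le M^C\eta$, and so $\|v^\top\hat\varphi-g_n/v_{n1}\|_\infty\le M^C\eta$. Since $|g_n(x^*)/v_{n1}|\ge\Lambda^{-3}$, normalization costs at most another factor of $M$. None of these exponents depends on $C_2$, so we may choose $C_2$ to exceed them. ∎

**Theorem 8 (uniform reconstruction).** *Assume (1). There is a random list $S$ of at most $\exp(CK^3L)$ inputs, independent of $f$ and each uniformly distributed on the unit sphere, and an algorithm with the following property. With probability at least $1-\delta$, for every $\eta>0$ and every collection of values within $\eta$ of $f$ on $S$, the algorithm, given $\eta$ and these values, returns a function $\hat f$ with*
$$\|\hat f-f\|_\infty\le\Gamma\eta.$$
*The number of arithmetic operations is polynomial in $\Gamma$ and $1/\eta$.*

**Proof.** Let $S$ consist of the points $x(z)/\|x(z)\|$ for all grid points $z$, using $Re_1$ if $x(z)=0$. Each is uniform on the sphere because of $R$, and there are at most $M^C$ of them. On the event of Lemmas 2–4, homogeneity gives $g_{\rm out}$ to within $2\eta$ on all grids.

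If $2\eta>M^{-C_2(K+1)}$, return zero. This suffices because $\|f\|_\infty\le\Lambda$.

Otherwise, apply Lemma 7 $K$ times to obtain all features to within $\eta'=2M^{C_2K}\eta$. Then fit $v^\top\hat\varphi$ to the values on all grids, as in step 4. By (5) and Lemma 6, this function is within $M^C\eta'$ of $f$ on the unit ball. The total amplification is $M^{CK}\le\Gamma$. ∎

## 5 Regret and Sample Complexity Bounds

Since each input in $S$ is uniform on the sphere, any good predictor can stand in for $f$.

**Corollary 9 (average accuracy yields uniform accuracy).** *Assume (1). Let $\tilde f$ be any function, possibly depending on $f$, whose root-mean-square error on the sphere is at most $\eta$. From at most $\Gamma$ evaluations of $\tilde f$, the algorithm returns $\hat f$ with $\|\hat f-f\|_\infty\le\Gamma\eta$, with probability at least $1-2\delta$.*

**Proof.** Draw the algorithm's randomness independently of $(f,\tilde f)$. By Markov's inequality, all errors on $S$ are at most $\eta\sqrt{|S|/\delta}$, except with probability $\delta$. Apply Theorem 8. ∎

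### 5.1 Bandits

**Theorem 10 (bandit regret bound).** *Assume (1). For every horizon $T$, there is an agent for which, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le\Gamma(1+\sigma T)^{2/3}.$$
*Its expected regret is at most $\Gamma(1+\sigma T)^{2/3}+\delta T$.*

**Proof.** Bounding $\|f\|_\infty$ by a product of independent operator norms gives $\mathbb E\|f\|_\infty^2\le V$ for some $V=e^{CL}$. Apply Theorem 8 with failure probability $\delta'=\delta^2/(8V)$. This changes $L$ by only a constant factor.

The agent plays each input of $S$ exactly $r=\lceil(1+\sigma T)^{2/3}\rceil$ times, stopping if the horizon is reached. Except with probability $\delta'$, every sample mean is accurate to
$$\eta=\sigma\sqrt{2\ln(2|S|/\delta')/r}.$$
The agent then computes $\hat f$ and plays one of its maximizers for the remaining time. With probability at least $1-2\delta'$,
$$\mathrm{Reg}(T)\ \overset{(a)}{\le}\ 2\|f\|_\infty|S|r+2T\|\hat f-f\|_\infty\ \overset{(b)}{\le}\ \Gamma(1+\sigma T)^{2/3}.$$
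Step (a) separates the two phases, and its second term is absent if the horizon ends first. Step (b) uses (R1), Theorem 8 and the choice of $r$.

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $2T\sqrt{2\delta'V}=\delta T$ to the expectation. ∎

In particular, the expected regret per step is at most $2\delta$ once $T\ge(1+\sigma^2)(e^KdN/\delta)^{CK^4}$.

### 5.2 Supervised Learning

The agent need not choose its inputs, nor even run our algorithm. Bayesian inference on iid data is already uniformly accurate.

**Theorem 11 (uniform accuracy of the posterior).** *Assume (1). Let $f'$ be drawn from the posterior after $T$ iid examples. If $T\ge\Gamma\ln(e+T/\sigma^2)$, then with probability at least $1-3\delta$,*
$$\|f'-f\|_\infty\le\Gamma\sigma\sqrt{\frac{\ln(e+T/\sigma^2)}{T}}.$$

**Proof.** We first bound the prediction error by the method of Jeon et al. (2022). They show that $\mathcal L_t$ is nonincreasing. They also show that if a proxy carries at most $I$ nats about the environment and permits prediction with expected KL error at most $\epsilon$, then $\sum_{t<T}\mathcal L_t\le I+\epsilon T$.

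Let $P$ be the number of weights. As the proxy, take a Gaussian network $\tilde f$ whose weights have correlation $r$ with the corresponding weights of $f$. For any jointly symmetric pair $(a,b)$,
$$\mathbb E(\mathrm{ReLU}(a)-\mathrm{ReLU}(b))^2\le\tfrac12\mathbb E(a-b)^2.$$
At a unit input, $\mathbb E\|U_k\|^2=1$, so this gives $\mathbb E[U_k^\top\tilde U_k]\ge r\,\mathbb E[U_{k-1}^\top\tilde U_{k-1}]$. Hence $\mathbb E(f(X)-\tilde f(X))^2\le2(K+1)(1-r)$. With $r=T/(T+\sigma^2)$,
$$\mathcal L_T\le\frac{P}{2T}\ln\frac1{1-r^2}+\frac{(K+1)(1-r)}{\sigma^2}\le\frac{P\ln(e+T/\sigma^2)}T=:\bar{\mathcal L}.$$

Given the data, $f$ and $f'$ have the same law. The squared Hellinger distance $\int(\sqrt p-\sqrt{p'})^2$ is at most the KL-divergence. The triangle inequality through $\hat P_T$ therefore gives, for a fresh input $X$,
$$\mathbb E\big[1-e^{-(f(X)-f'(X))^2/(8\sigma^2)}\big]\le2\bar{\mathcal L}.$$
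Draw $S$ independently, and let $\eta^2=32\sigma^2|S|\bar{\mathcal L}/\delta$. The condition on $T$ ensures that $\eta^2\le8\sigma^2$. By Markov's inequality, $|f-f'|\le\eta$ on all of $S$, except with probability $\delta$.

Both $f$ and $f'$ are distributed according to the prior. Except with probability $2\delta$, Theorem 8 applies to both. The algorithm's output on the values of $f$ is then within $\Gamma\eta$ of each, so $\|f-f'\|_\infty\le2\Gamma\eta$. ∎

The bound therefore survives any shift of the input distribution within the unit ball. In any planning problem whose rewards are values of $f$ on that ball, optimizing against $f'$ loses at most $2\|f'-f\|_\infty$ per step.

### 5.3 The Exponent Must Grow with Depth

**Theorem 12 (uniform sample complexity lower bound).** *Assume (1) and $K\ge C$. Let $\hat f$ be any estimate based on the exact values of $f$ at $T\le N^{cK^2}$ inputs chosen independently of $f$. With probability at least $1/3$,*
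$$\|\hat f-f\|_\infty\ge cK^{-7}\sqrt{\min(d,N)/N}.$$

**Proof.** By homogeneity, we may take the inputs to be unit vectors. Write $U=U_{K-1}$ and $n_0=\min(d,N)$. By (7) in Appendix A, the Gram matrix of the images of two fixed unit vectors is within $K^{-4}$ of its kernel value, except with probability $CKe^{-cN/K^{10}}$.

*Every unit of the last layer is large somewhere.* Choose $\lceil\exp(n_0/K^{11})\rceil$ unit vectors with pairwise inner products at most $1/2$. By Lemma 1 and a union bound, their images have pairwise squared distances at least $K^{-3}/2$, with probability at least $0.99$. Apply Sudakov's inequality and Gaussian concentration to each row of $A^{(K)}$. With conditional probability at least $0.99$, every unit $j$ of layer $K$ satisfies
$$\max_{\|x\|\le1}g_j(x)\ge cK^{-7}\sqrt{n_0}.$$

*Some unit is never seen.* Fix a unit vector $x_0$, and let $u=U(x_0)/\|U(x_0)\|$. By Lemma 1 and a union bound, with probability at least $0.99$, the angle between $u$ and every $U(X_t)$ is at most $10/K$.

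Let $j$ minimize $w_j^\top u$ over layer $K$. With probability at least $0.99$, this minimum is at most $-\sqrt{\ln N}$. The component of $w_j$ perpendicular to $u$ remains standard Gaussian. So unit $j$ is active at a given $X_t$ with probability at most $N^{-K^2/250}$. For small $c$, it is inactive at all $T$ inputs with probability at least $0.99$.

With probability at least $2/3$, all these events hold and $|A^{(K+1)}_j|\ge0.1$. Reversing the sign of $A^{(K+1)}_j$ preserves the prior and this event, and on the event it leaves the observations unchanged. It changes $f$ by at least $cK^{-7}\sqrt{n_0/N}$ in the uniform norm. The estimate errs by at least half this amount for one of the two signs. ∎

When $d=N$, even a tolerance that depends only on $K$ thus requires $N^{\Omega(K^2)}$ examples. A constant prediction error requires only $\tilde O(KN^2)$.

## 6 Closing Remarks

The average-case view of deep networks extends from prediction to action. At every fixed depth, a Gaussian network is determined on the whole unit ball by polynomially many noisy observations, although particular networks of the same architecture require exponentially many. Depth is more expensive here than it is for prediction, since it necessarily enters the exponent of uniform learning.

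Our constants are far too large for practice, and several questions remain open. The exponent for uniform learning from iid data lies between order $K^2$ and order $K^4$. We do not know whether bandit regret needs an exponent that grows with depth, or whether $T^{2/3}$ can be improved to $\sqrt T$. Our reconstruction runs in polynomial time, but we make no such claim for maximizing $\hat f$ or for sampling from the posterior. Finally, Lemma 3 relies on Gaussian weights. An analogue for the Dirichlet prior of Jeon et al. (2022) would be a first step toward regret bounds that do not depend on width.

## Appendix A. Proofs of the kernel and regularity bounds

**Proof of Lemma 1.** We have $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(u)=\frac12+\frac1\pi\arcsin u$. The qualitative claims follow for $\kappa$, and they are preserved by composition.

For $\theta\in(0,\pi]$, define $\theta_*$ by $1/\theta_*=1/\theta+1/(3\pi)$. Then
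$$\kappa(\cos\theta)-\cos\theta_*=\int_0^\theta\Big(\frac{u^2}{\pi}-u\,\mathbf 1[u>\theta_*]\Big)\frac{\sin u}{u}\,du.$$
The expression in parentheses is nonnegative before $\theta_*$ and nonpositive after it. Its integral is nonnegative, since
$$\frac{\theta^2-\theta_*^2}{2}\le\theta(\theta-\theta_*)\le\frac{\theta^3}{3\pi}.$$
The function $\sin(u)/u$ is nonnegative and decreasing, so $\kappa(\cos\theta)\ge\cos\theta_*$. Iterating from $\theta=\pi$ proves the first bound.

Let $\theta_i=\arccos\kappa_i(0)$. Since $\kappa(-1)=0$, we have $\theta_i\le3\pi/(i+4)$. Therefore
$$\kappa_k'(0)=\prod_{i=0}^{k-1}\Big(1-\frac{\theta_i}{\pi}\Big)\ge\frac6{(k+1)(k+2)(k+3)}\ge\frac1{(k+1)^3}.$$
The last bound follows from the convexity of $\kappa_k$ on $[0,1]$. ∎

**Proof of Lemma 2.** A standard Gaussian matrix whose larger dimension is $n$ has norm at most $3\sqrt n$, except with probability $e^{-n/2}$. All the products in (R1) are then at most $C^KdN$, which proves (R1).

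Next, fix two nonzero inputs $h,h'$ to a layer of width at least $n$, with cosine $u$. The inner product of their outputs has mean $\|h\|\|h'\|\kappa(u)$. Apply Bernstein's inequality to the three entries of the output Gram matrix. For small $\epsilon$, except with probability $6e^{-cn\epsilon^2}$, both squared norms change by a factor in $[1-\epsilon,1+\epsilon]$, and the new cosine is within $4\epsilon$ of $\kappa(u)$.

Since $\kappa$ is $1$-Lipschitz, these errors add across layers. Thus, for fixed unit vectors $z,z'$, their images $\bar z,\bar z'$ after $k\le K+1$ such layers satisfy
$$\mathbb P\big(|\bar z^\top\bar z'-\kappa_k(z^\top z')|>\epsilon\big)\le CKe^{-cn\epsilon^2/K^2}\qquad(0<\epsilon<1).\tag{7}$$
Apply (7) with $\epsilon=q^{-3}/2$ and $n=q^{10}$ to all pairs from a net of the sphere of radius $q^{-3}\Lambda^{-2}/10$. There are at most $e^{2q^2}$ pairs, so the total failure probability is at most $1/M$. Interpolation using (R1) proves (R2).

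By (R2), each $g_j(e_1)$ is conditionally Gaussian with standard deviation at least $1/2$. Each quantity in (R3) is therefore smaller than $1/\Lambda$ in magnitude with probability at most $2/\Lambda$. There are at most $e^{CL}$ such quantities, so a union bound completes the proof for large $C_0$. ∎
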